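# Knowing How to Plan in the Open

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order epistemic planning asks for plans whose goals speak about what agents know how to do. We study it when plans are *disclosed*: each plan and its termination are common knowledge, while its execution is partially observed, with synchronous perfect recall. On finite models whose states are valuations and whose agents are linearly ordered by what they observe, we show that model checking is decidable, with arbitrary nesting and negation of know-how. The problem is $\mathbf F_{\varepsilon_0}$-complete. For $r+1\ge2$ agents it is $\mathbf F_{\Omega_r}$-complete, where $\Omega_r$ is a tower of $r$ omegas. In particular, achieving $p$ so that a less informed adversary does not know how to undo it is Ackermann-complete. Model checking becomes undecidable if the linear order is dropped, and also if knowledge-based plans are replaced by arbitrary history-based policies.

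## 1 Introduction

Logics of knowing how read "agent $i$ knows how to achieve $\varphi$" as the existence of a plan that $i$ knows will succeed [3]. Li and Wang [1, 2] turned this reading into a method for planning. Their operator $\mathsf{Kh}_i$ may occur inside a goal, so one can plan about the plans of others. They call this *higher-order epistemic planning*. With our numbering of agents, their leading example is
$$\mathsf{Kh}_1(p\wedge\neg\mathsf{Kh}_0\neg p).$$
It says that agent 1 can bring about $p$ and leave the adversary 0 with no known way of undoing it. They show that model checking their logic takes polynomial time on finite models with perfect recall.

In that semantics the goal is evaluated in the original model. The adversary therefore keeps considering outcomes that the chosen plan can never produce. This suits a secret plan. It does not suit a published protocol, or an adversary who can run the same planning algorithm. In this paper we determine what becomes of higher-order planning when plans are disclosed.

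### 1.1 Planning with disclosed plans

We write $\mathsf{Kh}^!_i\varphi$ when $i$ has a plan that achieves $\varphi$ although everyone knows the plan and remembers what they observed while it ran.

**Example 1.** A patient has variant $A$ or variant $B$ of a disease ($q$), or else a harmless infection ($\neg q$). Drug $a$ cures $A$, drug $b$ cures $B$, and either cures the infection. The doctor (agent 1) can run one test, which tells only her the diagnosis, and can prescribe one drug. The insurer (agent 0) sees which actions are taken. The goal is $\mathit{cured}\wedge\neg\mathsf K_0q$.

The plan "test, then give $b$ for $B$ and $a$ otherwise" witnesses $\mathsf{Kh}_1$. Once this plan is known, however, $b$ betrays the disease. The only other curing plan has the same defect with $a$, so $\mathsf{Kh}^!_1$ fails. Now let the doctor also toss a private coin and use it to choose the drug for the infection. Then $\mathsf{Kh}^!_1$ holds.

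The coin says nothing about the patient. It helps because it turns one history into two, which the doctor can treat differently. Thus the *number* of histories behind a belief state becomes a resource, and this number is unbounded.

Call a model *hierarchical* if its agents are linearly ordered by what they observe. For finite models whose states are valuations, and the loop-free plans of [1], we prove the following.

- On hierarchical models, model checking the full language of $\mathsf K_i$ and $\mathsf{Kh}^!_i$ is decidable (Theorem 20).
- On these models it is $\mathbf F_{\Omega_r}$-complete for $r+1\ge2$ agents, and $\mathbf F_{\varepsilon_0}$-complete in general (Theorem 26). For two agents, the disclosed version of the formula above is already Ackermann-complete. No decision procedure for all hierarchical models provably terminates in Peano arithmetic (Corollary 27).
- If plans are replaced by arbitrary history-based policies, one level of nesting makes the problem undecidable, even on hierarchical models with two agents (Theorem 28). So the syntactic plans of [1] are essential to the decidability of higher-order planning.
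- Without the hierarchy, the disclosed version of the formula above is undecidable with two agents (Theorem 29).

### 1.2 Related work

Evaluating knowledge on the runs of the chosen strategy is called the *informed* semantics [7]. It comes from synthesis for knowledge-based specifications [5]. The closest earlier results are those of van der Meyden and Wilke [6]. They show that synthesis for linear time and knowledge is undecidable with one omniscient and one blind agent. Their positive results need broadcast environments, or specifications positive in the knowledge operators. The idea of storing a lossy counter in the runs that an observer confuses is theirs.

Maubert and Murano [7] decide an epistemic strategy logic on hierarchical instances, under the uninformed semantics. Belardinelli et al. [8] make explicit who knows whose strategy. Disclosed plans with one observer are studied in robotics [9] and in supervisory control [10]. Group announcement logic [11] also quantifies over model-changing, knowledge-based actions, but these are public. We know of no earlier decidability result for the informed semantics that allows private actions, negated knowledge and arbitrary nesting of strategic operators together.

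We use several known techniques. Nested sets describing hierarchical knowledge are standard [12, 13]. Our algorithm is a backward search over a well-quasi-order [14]. Comparing upward-closed sets through their complements is familiar from the minoring ordering [15]. Bounding bad sequences by residuals is the method of [16], developed for nested multisets by Balasubramanian and Schmidt [17]. Our lower bounds rest on their hardness theorem and on that of Decker and Thoma [18].

**Structure of the paper.** Section 2 recalls models, plans and complexity classes. Section 3 defines the logic. Section 4 gives the algorithm, and Section 5 the matching lower bounds. Section 6 proves the two undecidability results, and Section 7 concludes.

## 2 Preliminaries

**Definition 2 (Model).** An *epistemic transition system* (ETS) for agents $0,\dots,k$ is a tuple $\langle W,\{\sim_i\},\{A_i\},\{Q(a)\},V\rangle$. Here $\sim_i$ is an equivalence relation on $W$, $A_i$ is the finite set of actions of $i$, $Q(a)\subseteq W\times W$, and $V$ gives each state a set of propositional letters. A *model* is a finite ETS in which $V$ is injective. It is *hierarchical* if ${\sim_k}\subseteq\dots\subseteq{\sim_0}$.

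Injectivity says that states are valuations, as usual in planning. The class $[s]^i$ is the *observation* of $i$ at $s$.

**Definition 3 (Knowledge-based plans [1, 4]).** The plans of agent $i$ are given by
$$\pi::=\epsilon\mid a\mid(\pi;\pi)\mid\mathtt{if}\ \mathsf K_i\psi\ \mathtt{then}\ \pi\ \mathtt{else}\ \pi .$$
Here $a\in A_i$, and $\psi$ is built from letters by Boolean connectives, knowledge operators and action modalities $[b]$.

In any ETS, a run of a plan evaluates tests at the current state and executes $a$ by moving to a $Q(a)$-successor. We write $Q(\pi)(X)$ for the set of states where the runs from $X$ end. The plan is *strongly executable* on $X$ if no run from $X$ meets an action that has no successor.

**Trees.** Let $\mathcal T_d(\Sigma)$ be the set of finite unordered $\Sigma$-labelled trees of height at most $d$. The size $|t|$ is the number of nodes. We write $t\le t'$, and say that $t$ *embeds* in $t'$, if the roots have the same label and some injection sends each child subtree $u$ of $t$ to a child subtree $u'$ of $t'$ with $u\le u'$. A sequence $x_0,x_1,\dots$ in a quasi-order is *bad* if there are no $n<n'$ with $x_n\le x_{n'}$.

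**Complexity classes.** We follow [20]. Put $\Omega_1=\omega$ and $\Omega_{r+1}=\omega^{\Omega_r}$. Using the standard fundamental sequences, with $\varepsilon_0(x)=\Omega_{x+1}$, define
$$F_{g,0}=g,\qquad F_{g,\alpha+1}(x)=F_{g,\alpha}^{x+1}(x),\qquad F_{g,\lambda}(x)=F_{g,\lambda(x)}(x).$$
Write $F_\alpha$ when $g$ is the successor function. The class $\mathscr F_{<\alpha}$ contains the functions computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\alpha$. The class $\mathbf F_\alpha$ contains the problems decidable in time $F_\alpha\circ f$ for some $f\in\mathscr F_{<\alpha}$. Hardness refers to reductions in $\mathscr F_{<\alpha}$. The class $\mathbf F_\omega$ is called Ackermann.

**Proposition 4 (Schmitz).** *Let $g$ be strictly increasing and primitive recursive, with $g(x)>x$.*

*(a) Let $d,x\ge1$ and $\Omega_{d+1}>\alpha_0>\dots>\alpha_N$. If all coefficients in the hereditary Cantor normal form of each $\alpha_n$ are at most $g^n(x)$, then $N\le F_{g,\Omega_d}(x)$.*

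*(b) Let $\omega\le\alpha\le\varepsilon_0$. A problem is in $\mathbf F_\alpha$ if inputs of size $m$ can be decided in time primitive recursive in $F_{g,\alpha}(g(m))$.*

Part (a) is the length function theorem for ordinals [19], applied to $\omega^{\Omega_d}$. For (b), see [20, Theorem 4.2, Corollary 4.3 and Lemma 4.6].

## 3 Knowing how with disclosed plans

Fix a model $\mathcal M$. A disclosed plan changes what the agents consider possible, so we separate their current uncertainty from the model.

**Definition 5 (Situation).** A *situation* is a tuple $S=\langle X,\{\approx_j\},\ell\rangle$, where $X$ is a finite set of *worlds*, each $\approx_j$ is an equivalence relation, and $\ell:X\to W$ satisfies $\ell(x)\sim_j\ell(y)$ whenever $x\approx_jy$. The classes $[x]^j$ of $\approx_j$ are called *$j$-classes*. We regard $\mathcal M$ as a situation, with $\ell$ the identity.

A *history* is a sequence $x\rho=xs_1\cdots s_n$ with $n\ge0$, such that $\ell(x),s_1,\dots,s_n$ is a path in $\bigcup_aQ(a)$. Let $\ell(x\rho)$ be the last state of this path. Put
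$$xs_1\cdots s_n\approx_jyt_1\cdots t_{n'}\iff n=n',\ x\approx_jy,\text{ and }s_l\sim_jt_l\text{ for all }l.$$
The histories form an ETS $H(S)$. A history $h$ has the valuation of $\ell(h)$, and $a$ leads from $h$ to $hs$ whenever $(\ell(h),s)\in Q(a)$. Plans are run in $H(S)$. We write $S^\pi$ for the situation obtained by restricting $\approx_j$ and $\ell$ to the finite set $Q(\pi)(X)$.

**Definition 6 (Language and semantics).** Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\mathsf K_i\varphi\mid\mathsf{Kh}^!_i\varphi .$$
Letters are evaluated through $\ell$, and $\mathsf K_i$ through $\approx_i$. Finally, $S,x\models\mathsf{Kh}^!_i\varphi$ iff some plan $\pi$ of $i$ satisfies:

1. $\pi$ is strongly executable on $X$;
2. $S^\pi,h\models\varphi$ for every $h\in Q(\pi)([x]^i)$.

*Model checking* asks whether $\mathcal M,s\models\varphi$.

The plan must make sense wherever others imagine it to run, but it has to succeed only from the worlds that the planner considers possible. Since $S^\pi$ contains only completed runs, termination is public. Actions are observed to the extent that states record them.

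We next describe plans without their syntax.

**Definition 7 (Policy).** A *decision tree* for $i$ is a partial function $\tau$, with finite domain, from words of $i$-observations to $A_i$. It has *depth at most $n$* if all words in its domain are shorter than $n$. An *execution* from $s_0$ is a sequence $s_1\cdots s_n$ with
$$(s_l,s_{l+1})\in Q\big(\tau([s_1]^i\cdots[s_l]^i)\big)\quad\text{for }0\le l<n.$$
It is *complete* if $\tau([s_1]^i\cdots[s_n]^i)$ is undefined. The tree is *executable* at $s_0$ if every incomplete execution can be extended.

A *policy* $\sigma$ for $i$ on $S$ gives each world $x$ a decision tree $\sigma_x$ executable at $\ell(x)$, with $\sigma_x=\sigma_y$ whenever $x\approx_iy$. Its *outcomes* from $x$ are the histories $x\rho$ in which $\rho$ is a complete execution of $\sigma_x$. All outcomes together form a situation $S^\sigma$.

A *bisimulation* between situations is a relation that preserves $\ell$ and satisfies the back and forth conditions for every $\approx_j$. A policy is *knowledge-based* if bisimilar worlds receive the same decision tree. Every policy on $\mathcal M$ itself is knowledge-based.

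**Proposition 8.** *For every plan of $i$ that is strongly executable on $X$, some knowledge-based policy for $i$ has the same outcomes from each world, and conversely.*

*Proof.* Call $x$ and $y$ *alike* if $y$ is bisimilar to some $x'\approx_ix$. This is an equivalence relation, and a policy is knowledge-based iff it is constant on its classes.

Pairing $z\rho$ with $z'\rho$, for bisimilar $z$ and $z'$, gives a bisimulation of $H(S)$ that also respects actions. Let $x,y$ be alike through $x'$, and let $x\rho$ and $y\rho'$ be histories such that $\rho,\rho'$ have the same $i$-observations. Then $x\rho\approx_ix'\rho'$, and $x'\rho'$ is bisimilar to $y\rho'$. Hence $x\rho$ and $y\rho'$ agree on all tests $\mathsf K_i\psi$. By induction along a run, the next action of a plan, or its termination, depends only on the class of alike worlds where it started and on the observations since. Plans have no loops, so this gives a decision tree for each class.

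Conversely, $V$ is injective, so each observation is defined by a Boolean formula $\chi$ and can be recognised by the test $\mathsf K_i\chi$. Thus a decision tree can be written as a plan. Since $S$ is finite, every set of worlds closed under bisimilarity is defined by an epistemic formula (the Hennessy–Milner theorem). A class of alike worlds is also closed under $\approx_i$, so it is defined by a test $\mathsf K_i\theta$. An initial sequence of such tests selects the right decision tree. ∎

**Proposition 9.** *Let $Z$ be a bisimulation between $S$ and $S'$. Let $\sigma,\sigma'$ be policies with $\sigma_x=\sigma'_{x'}$ whenever $xZx'$. Then the pairs $(x\rho,x'\rho)$, with $xZx'$ and $x\rho$ an outcome, form a bisimulation between $S^\sigma$ and $S'^{\sigma'}$.*

*Proof.* Related worlds have the same state and decision tree, hence the same complete executions. Suppose that $xZx'$ and that $x\rho\approx_jy\rho'$ are outcomes. Choose $y'\approx_jx'$ with $yZy'$. Then $y'\rho'$ is an outcome and $x'\rho\approx_jy'\rho'$. The other direction is symmetric. ∎

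**Proposition 10.** *Bisimilar worlds satisfy the same formulas.*

*Proof.* We use induction on formulas, and only $\mathsf{Kh}^!_i\varphi$ needs an argument. Let $Z$ be the largest bisimulation between $S$ and $S'$, and let $xZx'$. By Proposition 8, a witness at $x$ can be taken to be a knowledge-based policy $\sigma$.

Put $\sigma'_{y'}=\sigma_y$ if $yZy'$, and give all other worlds the empty decision tree. This is well defined because $\sigma$ is knowledge-based. It is constant on $i$-classes by the back condition, and knowledge-based because $Z$ is largest. By Proposition 9, each outcome from $[x']^i$ is bisimilar to an outcome from $[x]^i$, and so satisfies $\varphi$. ∎

## 4 Model checking on hierarchical models

In this section $\mathcal M$ is hierarchical and has size at most $m$. We consider only situations with ${\approx_k}\subseteq\dots\subseteq{\approx_0}$. Running a plan preserves this property.

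There are two steps. Between plans, only the bisimulation type of a world matters, and there are finitely many types. During a plan, the numbers of histories matter too, and we control them with a well-quasi-order.

### 4.1 Types and tasks

For a world $x$, put
$$c_{k+1}(x)=\ell(x),\qquad c_j(x)=\{c_{j+1}(y)\mid y\approx_jx\}\quad(0\le j\le k).$$
The *type* of $x$ is the chain $c_0(x)\ni c_1(x)\ni\dots\ni c_{k+1}(x)$. If $y\approx_jx$, then $c_l(y)=c_l(x)$ for all $l\le j$. Choosing smaller classes one after another also gives:

$(*)$ If $c_j(x)\ni d_{j+1}\ni\dots\ni d_{k+1}$, then some $y\approx_jx$ has $c_l(y)=d_l$ for all $l>j$.

**Proposition 11.** *Two worlds are bisimilar iff they have the same type. A situation $U$ with exactly one world of each type can be computed in primitive recursive time.*

*Proof.* By $(*)$, the types in $[x]^j$ are exactly the chains extending $c_0(x),\dots,c_j(x)$. So equality of types is a bisimulation. Conversely, bisimilar worlds have the same $c_j$, by downward induction on $j$.

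Let $C_{k+1}=W$. Let $C_j$ consist of the nonempty subsets of $C_{j+1}$ in which all hereditarily occurring states are $\sim_j$-equivalent. The worlds of $U$ are the chains $d_0\ni\dots\ni d_{k+1}$ with $d_j\in C_j$. Two chains are $\approx_j$-related if they agree up to index $j$, and $\ell$ returns the last entry. Every type is such a chain, and every chain is its own type in $U$. ∎

Fix an agent $i$ and a set $G$ of types.

**Definition 12 (Task).** A *task* is a pair $T=(S,Y)$, where $Y$ is a union of $i$-classes of $S$. A policy $\sigma$ for $i$ *solves* $T$ if every outcome from $Y$ has its type, computed in $S^\sigma$, in $G$. Let $\mathrm{Win}_n$ be the class of tasks solved by a policy whose decision trees have depth at most $n$. A task is *connected* if its worlds form a single $0$-class.

Here policies need not be knowledge-based. This is necessary because a task may describe the middle of a plan, when the planner remembers the branches she has taken.

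**Proposition 13.** *(a) A task is in $\mathrm{Win}_n$ iff its restriction to each $0$-class is. (b) If $\mathrm{Win}_{n+1}=\mathrm{Win}_n$, then $\mathrm{Win}_n$ contains every solvable task.*

*Proof.* Part (a) holds because outcomes from different $0$-classes are unrelated.

For (b), it suffices to derive $\mathrm{Win}_{n+2}=\mathrm{Win}_{n+1}$. Let $\sigma$ solve $(S,Y)$ with depth at most $n+2$. Let $S_1$ consist of the histories $xs$ produced by the first actions of $\sigma$, and let $Y_1$ contain those with $x\in Y$. The trees $w\mapsto\sigma_x([s]^iw)$ form a policy $\sigma_1$ on $S_1$. The situation $S^\sigma$ is the disjoint union of $S_1^{\sigma_1}$ and the part where $\sigma$ stops at once.

So $(S_1,Y_1)\in\mathrm{Win}_{n+1}=\mathrm{Win}_n$. An $i$-class of $S_1$ is determined by an $i$-class of $S$ and an observation. We can therefore prefix a solution of depth at most $n$ with the first actions of $\sigma$. This solves $(S,Y)$ with depth at most $n+1$. ∎

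**Definition 14 (Skeleton).** A *skeleton* of height $d$ over $\Lambda$ is a finite tree whose leaves all have depth $d$ and carry labels in $\Lambda$. At height $0$, put $t\sqsubseteq t'$ if the labels are equal. At height $d+1$, put $t\sqsubseteq t'$ if there is a surjection $f$ from the children of $t'$ onto the children of $t$ with $f(u')\sqsubseteq u'$ for every $u'$.

The skeleton $\mathrm{sk}(T)$ of a connected task has height $i$. Its nodes at depth $j$ are the $j$-classes, arranged by inclusion. A leaf $[x]^i$ is labelled with $c_i(x)$ and a bit saying whether $x\in Y$.

Surjectivity matters here. Every additional class in the larger task needs a class to imitate in the smaller one.

**Lemma 15.** *There is an increasing primitive recursive function $b$, independent of $\mathcal M$, $i$ and $G$, such that the following hold for connected tasks.*

*(a) If $\mathrm{sk}(T)\sqsubseteq\mathrm{sk}(T')$ and $T\in\mathrm{Win}_n$, then $T'\in\mathrm{Win}_n$.*

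*(b) If $T'\in\mathrm{Win}_n$, then some $T\in\mathrm{Win}_n$ with at most $b(m+n)$ worlds has $\mathrm{sk}(T)\sqsubseteq\mathrm{sk}(T')$.*

*Proof.* Unfolding $\mathrm{sk}(T)\sqsubseteq\mathrm{sk}(T')$ gives a map $f$ from the nodes of $\mathrm{sk}(T')$ onto those of $\mathrm{sk}(T)$. It preserves leaf labels and maps the children of each node onto the children of its image. Put
$$xZx'\iff f([x']^i)=[x]^i\text{ and }c_l(x)=c_l(x')\text{ for all }l>i.$$
If $f$ maps a leaf $C'$ to $C$, then by $(*)$ each world of either leaf is related to a world of the other.

Let $xZx'$. For $j\le i$, the leaves below $[x']^j$ are mapped onto the leaves below $[x]^j$. This gives the back and forth conditions for $\approx_j$. For $j>i$, they follow from $c_j(x)=c_j(x')$ and $(*)$. Thus $Z$ is a bisimulation. It covers all worlds on both sides and matches $Y$ with $Y'$.

For a policy $\sigma$ on $T$, let $\sigma\circ f$ give each leaf $C'$ the decision tree of $f(C')$. By Propositions 9 and 11,

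$(**)$ $\sigma$ solves $T$ iff $\sigma\circ f$ solves $T'$.

This proves (a).

For (b), let $\sigma'$ solve $T'$ with depth at most $n$. Form the tree of all $j$-classes for $j\le k$, with the worlds as leaves at depth $k+1$. Label a world $x$ with $\ell(x)$, with $\sigma'_x$, and with its membership in $Y'$. Working from the leaves upwards, keep one member of each isomorphism class of sibling subtrees. Let $T$ be the restriction of $T'$ to the surviving worlds.

The number of possible labels is elementary in $m+n$, and each level costs one exponential. So the size of $T$ has a primitive recursive bound. Removing duplicates changes no value $c_j$. Sending removed subtrees to their retained copies gives a map $f$ as above, and $\sigma'=\sigma\circ f$ for the restriction $\sigma$ of $\sigma'$. Now apply $(**)$. ∎

### 4.2 Bad sequences of skeletons

We first translate $\sqsubseteq$ into embedding without increasing the height. We need a way to express that *every* tree in one set lies above some tree in another.

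**Proposition 16.** *To each finite $E\subseteq\mathcal T_d(\Sigma)$ one can assign a finite set $\mathrm{co}(E)\subseteq\mathcal T_d(\Sigma\times\{1,\omega\})$ with the following property. If every member of $\mathrm{co}(E)$ embeds in a member of $\mathrm{co}(E')$, then for every $t'\in E'$ some $t\in E$ has $t\le t'$. The total size of $\mathrm{co}(E)$ has a primitive recursive bound in $d$, $|\Sigma|$ and the total size of $E$.*

*Proof.* For $u\in\mathcal T_d(\Sigma\times\{1,\omega\})$, obtain $\hat u$ by recursively replacing each child marked $\omega$ by countably many copies, and then erasing the marks. Clearly $u\le v$ implies $\hat u\le\hat v$.

Let $n\ge1$ be the least bound on the number of children of a node in $E$. Let $\mathrm{co}(E)$ contain the trees $u$ such that

- no node of $u$ has more than $n$ pairwise isomorphic child subtrees, and
- no member of $E$ embeds in $\hat u$.

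The first condition gives the size bound.

Define $\mathrm{sat}(t')$ recursively. Mark the root with $1$ and apply $\mathrm{sat}$ to its children. Whenever more than $n$ of the results are isomorphic, replace them by one copy whose root is marked $\omega$. Then $\mathrm{sat}(t')$ satisfies the first condition, and $t'\le\widehat{\mathrm{sat}(t')}$.

We claim that $t\le\widehat{\mathrm{sat}(t')}$ implies $t\le t'$, provided that nodes of $t$ have at most $n$ children. An embedding uses at most $n$ children from each infinite group of copies, and that group came from more than $n$ children of $t'$. So we can assign to the children $v$ of $t$ distinct children $v'$ of $t'$ with $v\le\widehat{\mathrm{sat}(v')}$. Induction on height gives $v\le v'$, and the claim follows.

Now suppose that no member of $E$ embeds in some $t'\in E'$. By the claim, $\mathrm{sat}(t')\in\mathrm{co}(E)$. By hypothesis, $\mathrm{sat}(t')\le v$ for some $v\in\mathrm{co}(E')$. Then $t'\le\hat v$, contrary to the definition of $\mathrm{co}(E')$. ∎

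**Proposition 17.** *There are alphabets $\Sigma_d$ and maps $e_d$ from skeletons of height $d$ over $\Lambda$ to $\mathcal T_d(\Sigma_d)$ such that $e_d(t)\le e_d(t')$ implies $t\sqsubseteq t'$. The number $|\Sigma_d|$ has a primitive recursive bound in $d+|\Lambda|$, and $|e_d(t)|$ has one in $d+|\Lambda|+|t|$.*

*Proof.* Let $\Sigma_0=\Lambda$ and let $e_0$ be the identity. Let $\Sigma_{d+1}$ be the disjoint union of $\{\bullet\}$, $\Sigma_d$ and $\Sigma_d\times\{1,\omega\}$. If $t$ has children $u_1,\dots,u_n$, then $e_{d+1}(t)$ has root $\bullet$ and two kinds of children: the trees $e_d(u_1),\dots,e_d(u_n)$, and the members of $\mathrm{co}(\{e_d(u_1),\dots,e_d(u_n)\})$. The size bounds follow by primitive recursion on $d$.

An embedding of $e_{d+1}(t)$ in $e_{d+1}(t')$ preserves the two kinds. By induction, the first kind gives an injection $\iota$ from the children of $t$ to those of $t'$ with $u\sqsubseteq\iota(u)$. By Proposition 16 and induction, the second kind gives for each child $u'$ of $t'$ a child $u\sqsubseteq u'$ of $t$. Use $\iota^{-1}$ on the image of $\iota$, and these choices elsewhere. This is the required surjection. ∎

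Bad sequences for embedding are bounded in [17]. We give a short version of the residual argument, because we need it uniformly in the height.

Write $\oplus$ for the natural sum of ordinals. For $\alpha=\omega^{\beta_1}\oplus\dots\oplus\omega^{\beta_n}<\varepsilon_0$, define
$$D_\alpha=\mathbb M(D_{\beta_1})\sqcup\dots\sqcup\mathbb M(D_{\beta_n}),\qquad\|\alpha\|=\sum_j(1+\|\beta_j\|).$$
Here $\mathbb M(D)$ is the set of finite multisets over $D$. One multiset is below another if its members can be sent injectively to larger or equal members. Different summands are incomparable. The size of $x=[x_1,\dots,x_n]$ is $|x|=1+\sum_j|x_j|$.

We identify $D_{\alpha\oplus\beta}$ with $D_\alpha\sqcup D_\beta$. Also, $\mathcal T_d(\Sigma)$ is $D_{\theta_d}$, with the same order and sizes, where $\theta_0=|\Sigma|$ and $\theta_{d+1}=\omega^{\theta_d}\cdot|\Sigma|$. Note that $\theta_d<\Omega_{d+1}$.

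**Proposition 18.** *For $x\in D_\alpha$ there are an ordinal $\alpha'<\alpha$ with $\|\alpha'\|\le|x|^2\|\alpha\|$, and a map $f:\{y\in D_\alpha\mid x\not\le y\}\to D_{\alpha'}$, such that $|f(y)|\le|y|$, and $f(y)\le f(y')$ implies $y\le y'$.*

*Proof.* We use induction on $|x|$. The summands not containing $x$ can be left unchanged, so assume $\alpha=\omega^\beta$ and $x=[x_1,\dots,x_n]$.

Let $x_j$ lie in the summand $\mathbb M(D_{\gamma_j})$ of $D_\beta$, and write $\beta=\beta_j^-\oplus\omega^{\gamma_j}$. Applied to $x_j$ in this summand, the induction hypothesis gives $\eta_j<\omega^{\gamma_j}$ and a map $f_j$. Let $n_j<j$ count those of $x_1,\dots,x_{j-1}$ that lie in the same summand. Put
$$\beta_j=\beta_j^-\oplus\eta_j\oplus\underbrace{\gamma_j\oplus\dots\oplus\gamma_j}_{n_j},\qquad\alpha'=\bigoplus_{j=1}^n\omega^{\beta_j}.$$
We have $\gamma_j<\omega^{\gamma_j}$, and the ordinals below $\omega^{\gamma_j}$ are closed under $\oplus$. Hence $\beta_j<\beta$ and $\alpha'<\alpha$. Moreover,
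$$\|\alpha'\|\le\sum_j(j+|x_j|^2)\,\|\alpha\|\le|x|^2\|\alpha\|.$$

Given $y$ with $x\not\le y$, greedily match $x_1,x_2,\dots$ to distinct members of $y$ above them. This first fails at some $j$. Let $f(y)$, in the $j$th summand $\mathbb M(D_{\beta_j})$, consist of:

- the members of $y$ outside the summand of $x_j$, placed in $D_{\beta_j^-}$;
- the elements $f_j(z)\in D_{\eta_j}$, for the unmatched members $z$ inside that summand;
- for each $l\le n_j$, the members of the $l$th matched element of that summand, placed in the $l$th copy of $D_{\gamma_j}$.

The size does not increase. If $f(y)\le f(y')$, then both matchings fail at the same $j$, and the embedding respects all these parts. Reassembling the parts gives $y\le y'$. ∎

### 4.3 The algorithm

**Lemma 19.** *There is a function $g$ as in Proposition 4, independent of $\mathcal M$, $i$ and $G$, such that the least $N$ with $\mathrm{Win}_{N+1}=\mathrm{Win}_N$ exists and satisfies $N\le F_{g,\Omega_d}(g(m))$ for every $d\ge\max(i,1)$.*

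*Proof.* Suppose that $\mathrm{Win}_n\ne\mathrm{Win}_{n+1}$ for all $n<N$. It suffices to bound any such $N$.

By Proposition 13(a), there is a connected task in $\mathrm{Win}_{n+1}\setminus\mathrm{Win}_n$. Lemma 15(b) gives a task $T_n\in\mathrm{Win}_{n+1}$ below it, with at most $b(m+n+1)$ worlds. By Lemma 15(a), $T_n\notin\mathrm{Win}_n$.

The skeletons of $T_0,\dots,T_{N-1}$ form a bad sequence. Indeed, $\mathrm{sk}(T_n)\sqsubseteq\mathrm{sk}(T_{n'})$ with $n<n'$ would give $T_{n'}\in\mathrm{Win}_{n+1}\subseteq\mathrm{Win}_{n'}$. By Proposition 17, the trees $x_n=e_i(\mathrm{sk}(T_n))$ form a bad sequence in $\mathcal T_i(\Sigma_i)=D_{\alpha_0}$, where $\alpha_0<\Omega_{i+1}$.

Apply Proposition 18 to $x_0$. The images of the remaining trees form a bad sequence and are no larger in size. Repeating this gives
$$\Omega_{d+1}>\alpha_0>\dots>\alpha_N,\qquad\|\alpha_{n+1}\|\le|x_n|^2\|\alpha_n\|.$$
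All size bounds so far are uniform. So $\|\alpha_n\|\le P(m+n)$ for one increasing primitive recursive function $P$. Put $g(x)=P(x)+x+1$. Then the coefficients of $\alpha_n$ are at most $\|\alpha_n\|\le g^n(g(m))$, and Proposition 4(a) applies. ∎

**Theorem 20.** *Model checking on hierarchical models is in $\mathbf F_{\varepsilon_0}$. For fixed $r\ge1$, it is in $\mathbf F_{\Omega_r}$ on formulas that use $\mathsf{Kh}^!_i$ only for $i\le r$.*

*Proof.* Let $m$ be the input size. Construct $U$. For each subformula, starting with the smallest, compute the set of worlds of $U$ that satisfy it. Boolean connectives and $\mathsf K_j$ are immediate. For $\mathsf{Kh}^!_i\psi$, let $G$ be the set computed for $\psi$ and proceed as follows.

1. Find the first $N$ such that every connected task in $\mathrm{Win}_{N+1}$ with at most $b(m+N+1)$ worlds is in $\mathrm{Win}_N$.
2. Return the worlds $u$ with $(U,[u]^i)\in\mathrm{Win}_N$.

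Membership in $\mathrm{Win}_n$ is tested by trying all policies of depth at most $n$. Finally, accept if the type of the given state satisfies the input formula.

By Proposition 13(a) and Lemma 15, the test in step 1 is equivalent to $\mathrm{Win}_{N+1}=\mathrm{Win}_N$. So step 2 returns the worlds $u$ for which $(U,[u]^i)$ is solvable. Distinct worlds of $U$ are not bisimilar, so every policy on $U$ is knowledge-based. Propositions 8, 10 and 11 now show that these are exactly the worlds satisfying $\mathsf{Kh}^!_i\psi$, and that the final answer is correct.

Each subformula takes time primitive recursive in $m+N$. The bound on $N$ does not depend on $G$, so nesting does not compose the bounds. Use Lemma 19 with $d=r$, or with $d=g(m)+1$ in the general case, and apply Proposition 4(b). ∎

## 5 Lower bounds

A *nested reset counter system* of order $r$ ($r$-NRCS) acts on $\mathcal T_r(\Sigma)$ by finitely many transitions. Each transition chooses a path $v_0,\dots,v_d$ from the root with prescribed labels, and then does one of the following, again with prescribed labels:

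- relabel the path and attach a new, possibly empty, path below $v_d$;
- relabel $v_0,\dots,v_e$ and delete the subtree at $v_{e+1}$, for a prescribed $e<d$;
- relabel the path and delete all child subtrees of $v_d$ with a prescribed root label.

*Coverability* asks whether a given tree can reach a tree in which a second given tree embeds.

**Theorem 21 ([17, Theorem 2], [18]).** *For each $r\ge1$, coverability for $r$-NRCS is $\mathbf F_{\Omega_r}$-complete. When $r$ is part of the input, it is $\mathbf F_{\varepsilon_0}$-hard.*

The second statement is from [18], with a correction to its proof in [17].

We shall represent nodes by histories and subtrees by the observers' classes. The obstacle is that a goal can force the planner to select *at least* one child, but by bisimulation invariance it cannot force her to select *exactly* one. We therefore pass through machines that never need a unique choice.

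**Definition 22 (Parallel machine).** A *parallel machine* of height $r$ has finitely many control states and instructions $(z,\mathit{op},z')$. It acts on labelled trees of height at most $r$ by these operations.

- $\mathrm{rename}(\lambda,\mu)$: relabel every $\lambda$-node with $\mu$.
- $\mathrm{spawn}(\lambda,\mu)$: give every $\lambda$-node of depth less than $r$ a new $\mu$-child.
- $\mathrm{erase}(\lambda,\mu)$: delete every $\mu$-child of a $\lambda$-node, with its subtree.
- $\mathrm{pick}(\lambda,\mu,\nu)$: for every $\lambda$-node, choose a nonempty set of its $\mu$-children and relabel them with $\nu$. This is blocked if some $\lambda$-node has no $\mu$-child.

The machine starts in an initial state with a given one-node tree. It *accepts* if it can reach its accepting state, which no instruction leaves.

**Proposition 23.** *Coverability for $r$-NRCS reduces to acceptance for parallel machines of height $r$, in elementary time uniformly in $r$.*

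*Proof.* First replace the NRCS by a finite-state program that moves a cursor on the tree. The program can test or change the label at the cursor, move up, move down to a $\lambda$-child, create a $\lambda$-child and move to it, or delete all $\lambda$-children with their subtrees.

It builds the initial tree and then performs transitions one at a time. To delete one subtree, it gives its root a fresh label, moves up, and deletes the children with that label. Finally it guesses an embedding of the target by a depth-first walk, giving visited nodes a fresh label.

Now simulate this program. When the cursor has depth $d$, the nodes from the root to the cursor carry reserved labels $\mathtt P_0,\dots,\mathtt P_d$. Their true labels are kept in the control, at a cost exponential in $r$. Moving up, creating a child and deleting children each take one rename, spawn or erase.

Moving down to a $\lambda$-child uses further reserved labels $\mathtt M_e$:
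$$\mathrm{pick}(\mathtt P_d,\lambda,\mathtt M_{d+1});\ \mathrm{spawn}(\mathtt P_d,\mathtt P_{d+1});\ \mathrm{copy}_{d+1};\ \mathrm{erase}(\mathtt P_d,\mathtt M_{d+1}).$$
The control records $\lambda$ as the true label of the new node. The routine $\mathrm{copy}_e$ is a lossy depth-first copy, like the copy gadgets of [17], but it reads several subtrees at once. For $e=r$ it does nothing. For $e<r$ it repeats the following any number of times, choosing a non-reserved label $\mu$ each time:
$$\mathrm{pick}(\mathtt M_e,\mu,\mathtt M_{e+1});\ \mathrm{spawn}(\mathtt P_e,\mathtt P_{e+1});\ \mathrm{copy}_{e+1};\ \mathrm{erase}(\mathtt M_e,\mathtt M_{e+1});\ \mathrm{rename}(\mathtt P_{e+1},\mu).$$

Suppose that $\mathrm{copy}_e$ starts with a unique $\mathtt P_e$-node $v$, which is childless, a nonempty set $B$ of $\mathtt M_e$-nodes, all these at depth $e$, and no reserved label of larger index. We claim that, on termination:

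1. only nodes strictly below $v$ or $B$ have changed, and no reserved label of larger index remains;
2. for every $u\in B$, the forest below $v$ embeds in the original forest below $u$.

Moreover, if $B$ is a singleton, some run makes an exact copy.

This follows by downward induction on $e$. In each round, every $u\in B$ loses at least one $\mu$-child, which earlier rounds left untouched. The node $v$ gains exactly one $\mu$-child. By induction, its subtree embeds in the original subtree of each lost child. For an exact copy, pick one child per round, copy it exactly, and continue until none remains.

So a downward move replaces a nonempty set of $\lambda$-children by one child that embeds in each of them. Consequently every run of the machine is matched by a run of the cursor program whose tree contains an embedded copy of the represented tree, with cursor mapped to cursor. Conversely, every run of the cursor program can be reproduced exactly. ∎

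Call a state *public* if every agent distinguishes it from all other states.

**Lemma 24.** *From a parallel machine of height $r\ge1$ one can construct, in elementary time, a hierarchical model with agents $0,\dots,r$ and a public state $s_0$ such that the machine accepts iff*
$$\mathcal M,s_0\models\mathsf{Kh}^!_r\Big(p\wedge\bigwedge_{j<r}\neg\mathsf K_jq_j\Big).$$
*Only agent $r$ has actions, and $\sim_r$ is the identity.*

*Proof.* Below, $w=\lambda_0\cdots\lambda_d$ is a word of labels with $d\le r$. It describes the path from the root to a node.

*States.* There are *ready* states $(z,w)$, where $z$ is a control state. There are *audit* states $(c,\delta,w,J)$, where $c\in\{1,2\}$, $\delta$ is an instruction and $J\subseteq\{1,\dots,d\}$. The state $s_0$ is an additional, public copy of the ready state describing the initial configuration.

*Observations.* Everyone sees whether a state is ready or an audit. Agent $r$ sees the whole state. In a ready state, agent $j<r$ sees $\min(d,j)$. In an audit state she sees $c$, $\delta$, the prefix $\lambda_0\cdots\lambda_{\min(d,j)}$, and $J\cap\{1,\dots,j\}$. The model is hierarchical.

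*Actions.* No action is executable at an audit state. At $(z,w)$, agent $r$ may play $(\delta,J)$ for an instruction $\delta=(z,\mathit{op},z')$. If $\mathit{op}$ is not a pick, $J$ must be empty. For $\mathrm{pick}(\lambda,\mu,\nu)$, $J$ may be any set of positions $e$ with $\lambda_{e-1}\lambda_e=\lambda\mu$, but the instruction is unavailable if $d=r$ and $\lambda_r=\lambda$.

The successors are both audit states $(c,\delta,w,J)$, and the ready states $(z',w')$ listed here.

| Operation | Words $w'$ |
|---|---|
| $\mathrm{rename}(\lambda,\mu)$ | $w$ with each $\lambda$ replaced by $\mu$ |
| $\mathrm{spawn}(\lambda,\mu)$ | $w$, and also $w\mu$ if $\lambda_d=\lambda$ and $d<r$ |
| $\mathrm{erase}(\lambda,\mu)$ | none if $\lambda\mu$ is a factor of $w$; otherwise $w$ |
| $\mathrm{pick}(\lambda,\mu,\nu)$ | $w$ with the positions in $J$ changed to $\nu$ |

*Valuation.* The letter $p$ holds at audit states and at ready states with accepting control. The letter $q_j$ holds exactly at

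- the states $(1,\delta,w,J)$ with $d>j$;
- the states $(2,\delta,w,J)$ where $\delta$ performs some $\mathrm{pick}(\lambda,\mu,\nu)$, $d\ge j$, $\lambda_j=\lambda$ and $j+1\notin J$.

Further letters make $V$ injective.

*Correctness.* By Proposition 8, a plan from $s_0$ is an arbitrary choice of an executable action, or of stopping, at each history, with a bound on the length. Runs from other states are irrelevant because $s_0$ is public.

Say that histories $h_v$ of equal length, one for each node $v$ of $t$, *represent* $(z,t)$ if:

- $h_v$ ends in $(z,w_v)$, where $w_v$ lists the labels from the root to $v$;
- $h_u\approx_jh_v$ iff $u=v$ or $u,v$ have a common ancestor at depth $j$.

A node counts as its own ancestor. The history $s_0$ represents the initial configuration.

Suppose that the ready histories of length $n$ produced by a plan represent $(z,t)$, with $z$ not accepting. Since $p$ is false, a successful plan must choose an action $(\delta_v,J_v)$ at every $h_v$. Each choice produces two audit outcomes, at which the goal must hold.

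Consider the first audit. If $v$ has depth at most $j$, then $q_j$ is false at its outcome. Otherwise, the only possible witness for $\neg\mathsf K_jq_j$ is the outcome of its ancestor $u$ at depth $j$. This is a witness iff $\delta_u=\delta_v$ and $J_u=J_v\cap\{1,\dots,j\}$. So the first audit succeeds everywhere iff all nodes choose the same instruction $\delta$, and there is a set $R$ of nodes such that each $J_v$ lists the depths of the ancestors of $v$ in $R$.

Assume this, and consider the second audit. It imposes a condition only if $\delta$ performs some $\mathrm{pick}(\lambda,\mu,\nu)$, and only on the $j$-class formed by the subtree of a $\lambda$-node $u$ of depth $j<r$. That class contains a $\neg q_j$-outcome iff $u$ has a child in $R$. Executability ensures that $R$ contains only $\mu$-children of $\lambda$-nodes, and that no $\lambda$-node has depth $r$.

Hence the choices passing both audits are exactly the steps $(z,t)\to(z',t')$ of the machine. The ready histories of length $n+1$ then represent $(z',t')$. Indeed, surviving nodes keep their depths, so their mutual relations are unchanged. A new child of a node $v$ at depth $d$ is confused with $v$ by the agents $j\le d$. For $j>d$, the history $h_v$ was alone in its class, and agent $j$ distinguishes its two ready successors.

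The root is never erased and a plan has bounded length. So a successful plan yields an accepting run. Conversely, an accepting run yields a plan that passes every audit and stops at accepting ready states. There $p$ is true and every $q_j$ is false. ∎

Secrecy goals can be turned into the higher-order goal of the introduction.

**Proposition 25.** *Suppose that $s_0$ is public and only agent $r$ has actions. Add a public state $\bot$ where $p$ is false. Give each $j<r$ one action $g_j$, leading from the $q_j$-states to $\bot$. Then the formula of Lemma 24 holds at $s_0$ in the old model iff*
$$\Phi_r=\mathsf{Kh}^!_r\Big(p\wedge\bigwedge_{j<r}\neg\mathsf{Kh}^!_j\neg p\Big)$$
*holds at $s_0$ in the new one.*

*Proof.* The policies of $r$ and their outcomes from $s_0$ are unchanged. Both formulas require $p$ at all these outcomes, and this set is closed under every $\approx_j$. Given that, $j$ can falsify $p$ only by playing $g_j$ throughout her class, which requires $\mathsf K_jq_j$. If $\mathsf K_jq_j$ holds, the plan $\mathtt{if}\ \mathsf K_jq_j\ \mathtt{then}\ g_j\ \mathtt{else}\ \epsilon$ does so. ∎

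**Theorem 26.** *For each $r\ge1$, model checking on hierarchical models with $r+1$ agents is $\mathbf F_{\Omega_r}$-complete. Hardness holds for the fixed formula $\Phi_r$. With no bound on the number of agents, model checking on hierarchical models is $\mathbf F_{\varepsilon_0}$-complete.*

*Proof.* Theorem 20 gives the upper bounds. The lower bounds follow from Theorem 21, Proposition 23, Lemma 24 and Proposition 25, since all the reductions are elementary uniformly in $r$. ∎

In these models, every action leads to states that its agent observes exactly. They therefore satisfy the perfect recall condition of [1], under which the original logic has polynomial-time model checking. Lemma 24 also shows that a single occurrence of $\mathsf{Kh}^!$ is as hard as the full language.

**Corollary 27.** *No algorithm for model checking on all hierarchical models can be proved to terminate in Peano arithmetic.*

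*Proof.* Such an algorithm would have its running time in $\mathscr F_{<\varepsilon_0}$ [21, Chapter 4], hence in $\mathscr F_{<\Omega_r}$ for some $r$. By Theorem 26, every problem in $\mathbf F_{\Omega_r}$ would then be decidable within a time bound in $\mathscr F_{<\Omega_r}$. This contradicts the strictness of the hierarchy [20, Section 5]. ∎

## 6 Limits of decidability

In the *policy semantics*, $\mathsf{Kh}^!_i$ quantifies over all policies, whether knowledge-based or not. On $\mathcal M$ this changes nothing for formulas without nested know-how. With nesting, an inner policy can separate bisimilar outcomes of an earlier one, and so can count them.

**Theorem 28.** *Under the policy semantics, model checking is undecidable on hierarchical models with two agents, for a fixed formula with two occurrences of $\mathsf{Kh}^!$.*

*Proof.* We reduce from halting of two-counter machines started with empty counters. Use a parallel machine of height 1 with root label $\mathtt R$. The value of a counter $C$ is the number of children labelled $C$.

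- An increment is $\mathrm{spawn}(\mathtt R,C)$.
- A zero test is $\mathrm{pick}(C,C,C)$, which is blocked exactly when a $C$-node exists.
- A decrement is $\mathrm{pick}(\mathtt R,C,\mathtt M);\mathrm{erase}(\mathtt R,\mathtt M)$.

The simulation is exact provided that no pick selects two or more nodes.

Take the model of Lemma 24, and call an audit state *marked* if $J\ne\emptyset$. Add two terminal states $s_L,s_R$ where $p$ is false. Agent 0 confuses them only with each other, and agent 1 observes them exactly. Give agent 1 two actions leading from the marked states to $s_L$ and to $s_R$, respectively. Let the letters $\mathit{left}$ and $\mathit{right}$ name the new states, and put
$$\mathit{two}=\mathsf{Kh}^!_1(\neg\mathsf K_0\neg\mathit{left}\wedge\neg\mathsf K_0\neg\mathit{right}).$$

At an outcome $h$ satisfying $p$, this formula holds iff $h$ is marked and its $0$-class contains another marked outcome. If so, a policy sends one left and the other right. If $h$ is unmarked, agent 1 has no action and the goal fails. If $h$ is the only marked outcome in its class, then at most one of $s_L,s_R$ is reached from that class.

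Now consider $\mathsf{Kh}^!_1(p\wedge\neg\mathsf K_0q_0\wedge\neg\mathit{two})$. A successful outer policy never uses the new actions, since they falsify $p$ for good. By the proof of Lemma 24, the first two conjuncts make it describe an accepting run. The outcomes of each audit then form one $0$-class, so the third conjunct says that each pick selects at most one node. Thus the formula holds at $s_0$ iff the counter machine halts. ∎

We return to knowledge-based plans and drop the hierarchy. The proof uses a hidden comparison of machine configurations, an idea going back to Peterson and Reif [12].

**Theorem 29.** *Model checking $\Phi_1=\mathsf{Kh}^!_1(p\wedge\neg\mathsf{Kh}^!_0\neg p)$ is undecidable on arbitrary models with two agents.*

*Proof.* Halting on empty input is undecidable for deterministic Turing machines that never repeat a configuration, since one can add a step counter. Write configurations on $n$ cells as words in $\Gamma^n$. There are deterministic finite automata $\mathcal D$ and $\mathcal E$ such that:

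- $\mathcal D$ accepts a pair $(x,y)$ of words of equal length iff $y$ is the initial configuration, or $x$ is a configuration with successor $y$;
- $\mathcal E$ accepts $x$ iff $x$ is a configuration that is halting or has a successor on the same cells.

Call $L\subseteq\Gamma^n$ *closed* if $\mathcal E$ accepts all its members, and $y\in L$ whenever $x\in L$ and $\mathcal D$ accepts $(x,y)$. A halting computation gives a nonempty closed set. Conversely, a nonempty closed set contains the whole computation, which must halt because the set is finite.

We construct a model. From a public state $s_0$, an action of agent 1 enters one of two modes, *plain* or *challenge*. Neither agent sees the mode. In each round, agent 1 privately sees a nondeterministically drawn letter of $\Gamma$ and then plays a letter $x_l$. Agent 0 privately sees a letter $y_l$, which equals $x_l$ in plain mode and is arbitrary in challenge mode. The state keeps track of $\mathcal D$ on $(x,y)$ and of $\mathcal E$ on $x$, unseen by either agent.

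Instead of a letter, agent 1 may play an action leading to a terminal state, which both agents recognise as terminal. There agent 0 sees one bit. It is $0$ if the mode is challenge and $\mathcal D$ rejects, and $1$ otherwise. The letter $p$ holds at the terminal states where $\mathcal E$ accepts. The letter $q_0$ holds at the terminal challenge states where $\mathcal D$ accepts. Further letters make $V$ injective.

A plan that always reaches a terminal state produces a nonempty finite set of words $x$, the same in both modes. Let $L_n$ contain those of length $n$. Every nonempty $L\subseteq\Gamma^n$ can be produced: play the drawn letter if it extends the current word to a prefix of a member of $L$, and otherwise play some letter that does.

The $0$-class of an outcome is determined by $y$ and the bit. With bit $0$, the letter $q_0$ is false. For $|y|=n$, the class $(y,1)$ contains a $q_0$-outcome iff $\mathcal D$ accepts $(x,y)$ for some $x\in L_n$. It contains a $\neg q_0$-outcome iff $y\in L_n$. So the plan achieves $p\wedge\neg\mathsf K_0q_0$ iff every $L_n$ is closed. Such a plan exists iff the machine halts. Proposition 25 completes the reduction. ∎

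## 7 Conclusion

On finite hierarchical models, higher-order epistemic planning remains decidable when plans are disclosed. Each further agent in the hierarchy raises the ordinal index of the complexity by one exponentiation, while nesting know-how does not raise it. Nesting is harmless because a knowledge-based plan can use the multiplicity of its own histories, but cannot count the bisimilar histories left by an earlier plan. Arbitrary policies can count them, and then the problem is undecidable.

We have not axiomatized $\mathsf{Kh}^!_i$, and our results assume synchronous recall and public termination. It would be interesting to relax these assumptions, and to let the planner choose the agents to whom a plan is disclosed.
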